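\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\g}{\gamma}
\newcommand{\e}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}
\title{\bf Finite reduction of model uncertainty for controlled SEEs with Lipschitz data: rates, and the role of norm continuity}
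\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This article studies how many models are needed in the robust control of stochastic evolution equations, when one adapted control drives a whole family of models. The coefficients and costs are uniformly Lipschitz and the control region is compact. They need not be convex, and the set of models carries no topology.

If the diffusion is uncontrolled and the control region has finite Gaussian width, then for every $C_0$-semigroup, $N$ sampled models reproduce the averaged cost, uniformly over all adapted controls, with the optimal order $N^{-1/2}$. If an $m$-dimensional control enters a diffusion that is $1/2$-H\"older in time, the answer depends on the semigroup. The error tends to zero when the semigroup is norm continuous for $t>0$. It is $O(N^{-1/(m+2)})$ for analytic semigroups, and this order is exact for the noncompact ones. For the wave, transport and free Schr\"odinger groups, the worst error over families with fixed bounds does not tend to zero, whatever algorithm is used. For normal generators with semialgebraic spectrum, norm continuity is necessary and sufficient.

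In each convergent case, the robust problem over any convex set of priors has no duality gap, and it has an approximate worst-case measure with at most $N$ atoms, at the same rate. Both statements fail for a linear transport equation. One of the tools is a Davis-type inequality for the Gaussian width of a family of It\^o integrals.
\end{abstract}

\section{Introduction}

Let $T>0$, and let $(\Omega,\cF,\{\cF_t\},\mathbb P)$ carry a one-dimensional Brownian motion $W$ with its augmented natural filtration. Let $A$ generate a $C_0$-semigroup $S(t)$ on a real separable Hilbert space $H$. The control region $U$ is a nonempty compact subset of a separable Hilbert space $H_1$, and $\cU$ is the set of progressively measurable $U$-valued processes. Each point $\g$ of a measurable space $\Gamma$ labels a controlled stochastic evolution equation (SEE)
\begin{equation}\label{state}
\left\{\begin{aligned}
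&dx_\g(t)=\big(Ax_\g(t)+a_\g(t,x_\g(t),u(t))\big)dt+b_\g(t,x_\g(t),u(t))\,dW(t),\quad t\in(0,T],\\
&x_\g(0)=x_0\in H,
\end{aligned}\right.
\end{equation}
with cost
\[
J(u;\g)=\E Z_\g(u),\qquad Z_\g(u)=\int_0^Tg_\g(t,x_\g(t),u(t))\,dt+h_\g(x_\g(T)).
\]
For a probability measure $\lambda$ on $\Gamma$ put $J(u;\lambda)=\int_\Gamma J(u;\g)\lambda(d\g)$. Given a nonempty convex set $\Lambda$ of such measures, the robust problem is
\begin{equation}\label{robust}
V(\Lambda)=\inf_{u\in\cU}\ \sup_{\lambda\in\Lambda}J(u;\lambda).
\end{equation}
This form of model uncertainty is due to Hu and Wang \cite{HW}. The parameter $\g$ may stand for a market regime, or for the unknown coefficients of a partial differential equation.

Necessary conditions for a single model go back to Peng \cite{Peng}; see \cite{LZ,LZZ} for SEEs. Under model uncertainty, a maximum principle was obtained in \cite{HW}. Jing derived second order conditions for singular controls, first in finite dimensions \cite{Jing0} and then for \eqref{state} \cite{Jing}. The conditions of \cite{Jing} involve one operator-valued backward equation for each $\g$, integrated against a worst-case measure. That measure is obtained by assuming that $\Gamma$ is a locally compact Polish space, that the data are continuous in $\g$, and that $\Lambda$ is weakly compact. Any computation, however, retains finitely many models. A net of $\Gamma$ has a size exponential in the dimension of $\Gamma$, and need not be finite when $\g$ is a function.

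This leads to the question treated here. \emph{Can a prior, or the worst case in \eqref{robust}, be replaced by $N$ models, with an error that does not depend on $\Gamma$?}

For finite games the answer is the sparse strategy theorem \cite{Alt,LY}. For ordinary differential equations, Melnikov and Milz \cite{MM} proved the rate $N^{-1/2}$ for sampled optimal values, with control-affine dynamics and a strongly convex regularizer; see also \cite{AMS}. They place the critical points in a compact set of controls and estimate its entropy. Covering numbers are also used in \cite{MW}. Stochastic differential equations with finitely parametrized deterministic controls are treated in \cite{LBP}. These arguments do not reach \eqref{state}, because $\cU$ is not compact and the state is not a pathwise continuous function of the control. In discrete time, the robust value is represented as an extremum over priors in \cite{Static}. We know of no earlier bound independent of $\Gamma$ for adapted controls of \eqref{state}.

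We consider uniformly Lipschitz data. In the last four rows of the following summary, $U=[0,1]^m$ and $b$ is $1/2$-H\"older in time. Lower bounds refer to the worst family with given bounds on the data.
\begin{center}
\begin{tabular}{lll}
\hline
Diffusion & Semigroup & Error with $N$ models\\
\hline
uncontrolled, $U$ of finite width & arbitrary & $O(N^{-1/2})$, optimal\\
controlled & norm continuous for $t>0$ & tends to $0$\\
controlled & analytic & $O(N^{-1/(m+2)})$\\
affine in $u$ & analytic & $O(N^{-1/2}\log^{3/2}N)$\\
linear in $u$ & wave, transport, Schr\"odinger & bounded below\\
\hline
\end{tabular}
\end{center}
The order $N^{-1/(m+2)}$ is exact for every noncompact analytic semigroup. For normal generators with semialgebraic spectrum, which include the scalar constant-coefficient generators on $L^2(\R^d)$, the error tends to zero \emph{if and only if} the semigroup is norm continuous for $t>0$. In the first four rows we also prove that $\inf$ and $\sup$ commute in \eqref{robust}, without continuity in $\g$ or compactness of $\Lambda$.

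The failure in the last row needs both an infinite-dimensional state and a control in the diffusion. By switching the noise on and off during $K$ short intervals, the controller can write a message of about $K$ bits into orthogonal directions of $H$. The message has norm of order one, since It\^o increments add in squares. It can tell each model whether it belongs to the sample.

There are two main tools for the upper bounds. The first is an inequality for the Gaussian width of a family of It\^o integrals (Lemma \ref{BDG}), which allows a Gronwall argument for the width of the set of states. It builds on the recent description of Gaussian width through information and estimation \cite{Liu,Zadik}, and uses Duncan's theorem \cite{Duncan} to obtain adapted estimators. The second is an encoding of the control, common to all models, from which each model can recover its cost (Lemma \ref{code}).

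Section \ref{s2} contains the notations and assumptions. The width and entropy estimates are proved in Sections \ref{s3} and \ref{s4}, and the required properties of semigroups in Section \ref{s5}. The main results are stated in Section \ref{s6} and proved in Sections \ref{s7} and \ref{s8}. Section \ref{s9} gives examples, and Section \ref{s10} records the classical results that are used.

\section{Notations and preliminaries}\label{s2}

\subsection{Notations}

For a separable Hilbert space $\cK$, $L^2_{\mathbb F}(0,T;\cK)$ is the space of square integrable progressively measurable processes. We write $I(\cdot\,;\cdot)$ for mutual information and $\Ent$ for Shannon entropy, with natural logarithms. For $\emptyset\ne\Gamma'\subset\Gamma$ put
\[
V(\Gamma')=\inf_{u\in\cU}\sup_{\g\in\Gamma'}J(u;\g),\qquad
\Delta_N=V(\Gamma)-\sup_{1\le|\Gamma'|\le N}V(\Gamma')\ \ge0 .
\]
The empirical measure of $N$ independent samples from $\lambda$ is denoted by $\lambda_N$. For $0<\alpha\le1$ let
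\[
J_\alpha(u;\lambda)=\sup\{J(u;\nu):\ \nu\text{ is a probability measure and }\nu\le\lambda/\alpha\}.
\]
This is a robust cost, and $J_1=J$. The Gaussian width of $U$ is $w_U=\E\sup_{v}G(v)$, where $G$ is an isonormal process on $H_1$ and $v$ runs over a countable dense subset of $U$. For the unit ball of $\R^m$ one has $w_U\le\sqrt m$. Finally, for $0<\delta\le T$,
\[
\psi_\delta(t)=\sup_{0\le s\le\delta}\|S(t+s)-S(t)\|,\qquad
\rho(\delta)^2=\delta+\int_0^T\psi_\delta(t)^2dt .
\]

\subsection{Preliminaries for stochastic evolution equations}

The first assumption is in force throughout. The others are used only where stated.

\medskip\noindent{\bf(H1)} $|x_0|\le L$, and $\|S(t)\|\le L$ on $[0,2T]$. Each $\varphi\in\{a,b,g,h\}$ is jointly measurable in all its arguments, including $\g$, and
\[
|\varphi_\g(t,x,u)-\varphi_\g(t,x',u')|\le L(|x-x'|+|u-u'|),\qquad|\varphi_\g(t,0,u)|\le L .
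\]

\noindent{\bf(H2)} $b$ does not depend on $u$, and $w_U<\infty$.

\medskip\noindent{\bf(H3)} $U\subset[0,1]^m\subset\R^m$, and $|b_\g(t,x,u)-b_\g(s,x,u)|\le L(1+|x|)|t-s|^{1/2}$.

\medskip\noindent{\bf(H4)} $t\mapsto S(t)$ is continuous in operator norm on $(0,\infty)$.

\medskip\noindent{\bf(H5)} There are $\kappa>0$ and $t_0\in(0,T/2]$ such that, for every $\delta>0$, some $z\in H$ with $|z|\le1$ satisfies
\[
|S(t)z-S(t')z|\ge\kappa\quad\text{whenever }t,t'\in[T-t_0,T]\text{ and }|t-t'|\ge\delta .
\]

Condition (H5) is a uniform failure of (H4). Under (H4), $\rho(\delta)\to0$ by dominated convergence. For an analytic semigroup, $\psi_\delta(t)\le C_A\min(1,\delta/t)$, so $\rho(\delta)\le L\sqrt\delta$ after enlarging $L$. Under (H3) we call $b$ \emph{affine} if
\[
b_\g(t,x,u)=b^0_\g(t,x)+\sum_{q=1}^mu_qb_\g^q(t,x),\qquad |b^q_\g(t,x)|\le L(1+|x|),\quad 0\le q\le m .
\]

Unless otherwise indicated, $C$ depends only on $L$ and $T$, and also on $m$ when (H3) is used. By \cite[Theorem 3.14]{LZ}, \eqref{state} has a unique mild solution, and for $p\ge2$,
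\begin{equation}\label{basic}
\sup_t\E|x_\g(t;u)|^p\le C_p,\qquad
\sup_t\E|x_\g(t;u)-x_\g(t;u')|^2\le C\,\E\int_0^T|u-u'|^2dt .
\end{equation}
Thus $J(u;\g)$ is bounded and is Lipschitz in $u$, uniformly in $\g$. It is measurable in $\g$ by Picard iteration. Since $\cU$ is separable, all suprema over $\cU$ below reduce to countable ones.

\section{Width estimates for stochastic integrals and state processes}\label{s3}

Let $\Theta$ be a finite set and $\vt$ a uniform random element of $\Theta$. For $X:\Theta\to\cK$ and an isonormal process $G$ on $\cK$, define
\begin{equation}\label{wdef}
w(X)=\inf_{\phi\in\R^\Theta}\Big\{\E\max_{\theta\in\Theta}\big(G(X_\theta)-\phi_\theta\big)+\E\phi_\vt\Big\}.
\end{equation}
When $\cK=\R^d$, Kantorovich duality \cite[Theorem 5.10]{Villani} gives
\begin{equation}\label{wdual}
w(X)=\sup\E\langle\xi,X_\vt\rangle,
\end{equation}
the supremum being over all couplings of $\vt$ with a standard Gaussian vector $\xi$. So $w$ is Fernique's functional; see \cite{Liu}.

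\begin{lemma}\label{wprop}
\textup{(i)} $w$ is a seminorm, $w(X)\le|\Theta|\max_\theta|X_\theta|$, and $w$ vanishes on constant maps.

\textup{(ii)} If $|X_\theta-X_{\theta'}|\le|Y_\theta-Y_{\theta'}|$ for all $\theta,\theta'$, then $w(X)\le w(Y)$. If $|X_\theta-X_{\theta'}|\le|Y_\theta-Y_{\theta'}|+|Y'_\theta-Y'_{\theta'}|$ for all $\theta,\theta'$, then $w(X)\le\sqrt2\,(w(Y)+w(Y'))$.

\textup{(iii)} If $X$ takes values in $U$, then $w(X)\le w_U$.
\end{lemma}

\begin{proof}
Subadditivity and homogeneity follow by adding and scaling the functions $\phi$, and by the symmetry of $G$. The choice $\phi=0$ gives the rest of (i), and (iii). The first part of (ii) is Lemma \ref{SF}. For the second, compare $X$ with $\sqrt2\,(Y,Y')$ in the direct sum.
\end{proof}

In particular $w(\int X(s)ds)\le\int w(X(s))ds$ for Bochner integrals. The next lemma is a form of chaining by mutual information; compare \cite{AAV}.

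\begin{lemma}\label{chain}
Let $Z:\Theta\to\R^d$, and let the random vector $\xi$ satisfy $\E e^{\langle\xi,z\rangle}\le e^{|z|^2/2}$ for all $z\in\R^d$. Suppose that $\xi,Y_1,\dots,Y_n$ are conditionally independent given $\vt$. Put $e_0^2=\E|Z_\vt|^2$ and $e_k^2=\E|Z_\vt-\E[Z_\vt|Y_k]|^2$. Then
\[
\E\langle\xi,Z_\vt\rangle\le\sum_{k=1}^ne_{k-1}\Big(2\sum_{j\le k}I(\vt;Y_j)\Big)^{1/2}+\sqrt d\,e_n .
\]
\end{lemma}

\begin{proof}
The hypothesis implies $\E\xi=0$ and $\E|\xi|^2\le d$. Let $\xi_0=0$ and $\xi_k=\E[\xi|Y_1,\dots,Y_k]$. Apply the variational inequality for relative entropy to the conditional law of $\xi$, with test function $\langle\cdot,\xi_k\rangle$. With data processing and conditional independence, this gives
\[
\tfrac12\E|\xi_k|^2\le I(\xi;Y_1,\dots,Y_k)\le I(\vt;Y_1,\dots,Y_k)\le\sum_{j\le k}I(\vt;Y_j).
\]
Write $\xi=\sum_k(\xi_k-\xi_{k-1})+(\xi-\xi_n)$. The $L^2$ norm of $\xi_k-\xi_{k-1}$ is at most that of $\xi_k$. For $k\ge2$ this increment is orthogonal to $\E[Z_\vt|Y_{k-1}]$, and $\xi-\xi_n$ is orthogonal to $\E[Z_\vt|Y_n]$. The Cauchy--Schwarz inequality finishes the proof.
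\end{proof}

The following argument is Zadik's area identity \cite[Proposition 2.3]{Zadik}, with a penalty $\phi$ added. Related results appear in \cite{PZ,InfoEst,IMMSE}.

\begin{lemma}\label{area}
Let $\sigma:\Theta\to L^2(0,T;\R^d)$, and let $B$ be a $d$-dimensional Brownian motion independent of $\vt$. Put
\begin{equation}\label{channel}
Y^s(t)=s\int_0^t\sigma_\vt(r)\,dr+B(t),\quad 0\le t\le T,\qquad I(s)=I(\vt;Y^s).
\end{equation}
Then $\int_0^\infty I(s)s^{-2}ds\le2w(\sigma)$.
\end{lemma}

\begin{proof}
Let $\mmse(s)=\E\|\sigma_\vt-\E[\sigma_\vt|Y^s]\|^2$, with the norm of $L^2(0,T;\R^d)$. By Lemma \ref{info} and Tonelli's theorem, the integral in the statement equals $\int_0^\infty\mmse(s)ds$. Put $G(f)=\int_0^T\langle f,dB\rangle$, fix $\phi\in\R^\Theta$, and let
\[
\Psi(s)=\max_\theta\Big\{G(\sigma_\theta-\sigma_\vt)-\frac s2\|\sigma_\theta-\sigma_\vt\|^2-\phi_\theta+\phi_\vt\Big\}\ \ge0 .
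\]
Let $\hat\theta(s)$ be the first maximizer in a fixed ordering of $\Theta$. It is also the first maximizer of $\int\langle\sigma_\theta,dY^s\rangle-\frac s2\|\sigma_\theta\|^2-\phi_\theta$, so it is a function of $Y^s$. The function $\Psi$ is piecewise linear, and $\Psi'(s)=-\frac12\|\sigma_{\hat\theta(s)}-\sigma_\vt\|^2$ for almost every $s$. Hence
\[
\frac12\int_0^\infty\mmse(s)\,ds\le\E\Psi(0)=\E\max_\theta\big(G(\sigma_\theta)-\phi_\theta\big)+\E\phi_\vt .
\]
Now minimize over $\phi$.
\end{proof}

For random families, $w$ is evaluated at each sample point.

\begin{lemma}[A Davis-type inequality for the width]\label{BDG}
Let $\sigma_\theta\in L^2_{\mathbb F}(0,T;\cK)$ and $M_\theta=\int_0^T\sigma_\theta\,dW$ for $\theta\in\Theta$. Regard $\sigma(\omega)$ as a map from $\Theta$ to $L^2(0,T;\cK)$. Then
\[
\E w(M)\le32\,\E w(\sigma).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{wprop} and orthogonal projection, we may assume $\cK=\R^d$. Adjoin $\vt$ and $B$ independently of $W$, and define $Y^s$ by \eqref{channel}. With $\omega$ frozen, let $I(s,\omega)$ be the mutual information in \eqref{channel}. Let $e(s,\omega)^2$ be the least mean square error in estimating $M_\vt(\omega)$ from $Y^s$. Put $\bar I(s)=\E I(s,\cdot)$. By Lemmas \ref{info} and \ref{area}, $\bar I$ is nondecreasing and
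\begin{equation}\label{Ibar}
\bar I(s)\le\min\Big\{\frac{s^2}2\E\|\sigma_\vt\|^2,\ \log|\Theta|\Big\},\qquad
\int_0^\infty\bar I(s)\frac{ds}{s^2}\le2\,\E w(\sigma).
\end{equation}

Let $\hat\sigma(t)$ be a progressive version of $\E[\sigma_\vt(t)\,|\,\cF_t,\,Y^s|_{[0,t]}]$. The increments of $W$ after $t$ are independent of $(\cF_t,\vt,B)$. Therefore $\hat\sigma(t)$ is unchanged if $\cF_t$ is replaced by $\cF_T$; that is, $\hat\sigma$ is the causal estimator in the channel with $\omega$ frozen. Also, $W$ remains a Brownian motion when its filtration is enlarged by $(\vt,B)$, and $\int_0^T\hat\sigma\,dW$ is a function of $(W,Y^s)$. The It\^o isometry and Duncan's formula (Lemma \ref{info}) give
\begin{equation}\label{causal}
\E e(s,\cdot)^2\le\E\Big|M_\vt-\int_0^T\hat\sigma\,dW\Big|^2=\E\int_0^T|\sigma_\vt-\hat\sigma|^2dt=\frac{2\bar I(s)}{s^2}.
\end{equation}

Freeze $\omega$ again, and take any coupling in \eqref{wdual}. Apply Lemma \ref{chain} to $M(\omega)$ and the observations $Y^{2^k}$, $-n\le k\le n$, built from Brownian motions that are independent of each other and of $(\xi,\vt)$. The resulting bound does not depend on the coupling, so it bounds $w(M(\omega))$. Take expectations, using the Cauchy--Schwarz inequality and \eqref{causal}. By \eqref{Ibar}, the first and last terms tend to zero as $n\to\infty$. We obtain
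\begin{align*}
\E w(M)&\le\sum_{k\in\mathbb Z}2^{1-k}\big(2\bar I(2^{k-1})\big)^{1/2}\Big(2\sum_{j\le k}\bar I(2^j)\Big)^{1/2}
\le4\sum_{k\in\mathbb Z}2^{-k}\sum_{j\le k}\bar I(2^j)\\
&=8\sum_{j\in\mathbb Z}2^{-j}\bar I(2^j)\le16\int_0^\infty\bar I(s)\frac{ds}{s^2}\le32\,\E w(\sigma).\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{wstate}
Assume \textup{(H1)} and \textup{(H2)}. Let $\g_1,\dots,\g_N\in\Gamma$, let $u^\theta\in\cU$ for $\theta\in\Theta$, and put $\mathbf Z_\theta=(Z_{\g_i}(u^\theta))_{i\le N}\in\R^N$. Then $\E w(\mathbf Z)\le C\sqrt N\,w_U$.
\end{lemma}

\begin{proof}
Let $\cH=H^N$ with the Hilbert sum norm, and $X_\theta(t)=(x_{\g_i}(t;u^\theta))_{i\le N}$. This process solves an SEE in $\cH$, on which $S$ acts diagonally. Its drift and diffusion processes satisfy
\[
|\mathbf a_\theta-\mathbf a_{\theta'}|\le L\big(|X_\theta-X_{\theta'}|+\sqrt N|u^\theta-u^{\theta'}|\big),\qquad
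|\mathbf b_\theta-\mathbf b_{\theta'}|\le L|X_\theta-X_{\theta'}| .
\]
Put $q=\sqrt Nw_U$. For $\beta\ge1$, let $X^\beta_\theta\in L^2(0,T;\cH)$ be the path $t\mapsto e^{-\beta t}X_\theta(t)$, and set
\[
f=\sup_{t\le T}e^{-\beta t}\E w(X(t)),\qquad F=\E w(X^\beta).
\]
Both are finite by Lemma \ref{wprop}(i). Lemma \ref{wprop} also gives $e^{-\beta s}\E w(\mathbf a(s))\le C(f+q)$.

Apply $w$ to the mild formula for $e^{-\beta t}X(t)$. The stochastic integrands are
\[
s\mapsto\one_{s\le t}\,e^{-\beta t}S(t-s)\mathbf b_\theta(s).
\]
Their mutual distances in $L^2(0,T;\cH)$ are at most $L^2\|X_\theta^\beta-X_{\theta'}^\beta\|$. Lemmas \ref{BDG} and \ref{wprop} yield
\begin{equation}\label{g1}
f\le C\beta^{-1}(f+q)+CF .
\end{equation}

Next define $\mathcal S_s:\cH\to L^2(0,T;\cH)$ by $(\mathcal S_sx)(t)=\one_{t\ge s}e^{-\beta(t-s)}S(t-s)x$. Its norm is at most $L(2\beta)^{-1/2}$. By the stochastic Fubini theorem,
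\[
X_\theta^\beta=\mathcal S_0X(0)+\int_0^T\mathcal S_se^{-\beta s}\mathbf a_\theta(s)\,ds+\int_0^T\mathcal S_se^{-\beta s}\mathbf b_\theta(s)\,dW(s).
\]
The same two lemmas, now with $\cK=L^2(0,T;\cH)$, give
\begin{equation}\label{g2}
F\le C\beta^{-1/2}(f+q+F).
\end{equation}
The constants do not depend on $\beta$. For $\beta=\beta(L,T)$ large, \eqref{g1} and \eqref{g2} imply $f\le Cq$. Since $g$ and $h$ are Lipschitz,
\[
\E w(\mathbf Z)\le C\int_0^T\big(\E w(X(t))+q\big)dt+C\,\E w(X(T))\le Cq .\qedhere
\]
\end{proof}

\section{Entropy estimates for controls}\label{s4}

We now describe a control by a discrete random variable, from which every model can approximately recover its cost. The drift is evaluated at random times, as in randomized Euler schemes \cite{JN}. The It\^o integrals are rounded without bias, at all scales of the control region.

\begin{lemma}\label{code}
Assume \textup{(H1)} and one of \textup{(H2)}, \textup{(H3)}. Let $K,n\ge1$ be integers and $\delta=T/K$. Put $\epsilon=2^{-n}+\sqrt\delta$ under \textup{(H2)}, and $\epsilon=2^{-n}+\rho(\delta)$ under \textup{(H3)}.

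After adjoining finitely many auxiliary variables independent of $W$, there exist a countable set $\cC$, $\cC$-valued random variables $c(u)$ for $u\in\cU$, and real random variables $F_\g(c)$ for $c\in\cC$, measurable in $\g$, with the following properties.
\begin{enumerate}
\item[\textup{(a)}] $\E|Z_\g(u)-F_\g(c(u))|^2\le C\epsilon^2$ for all $u$ and $\g$.
\item[\textup{(b)}] The laws of $c(u)$, $u\in\cU$, are uniformly tight on the discrete set $\cC$.
\item[\textup{(c)}] Under \textup{(H3)}, $\Ent(c(u^\vt))\le CK2^{nm}$ for every finite family $(u^\theta)$, where $\vt$ is independent of all other variables. If $b$ is affine, the construction can be made so that the bound is $CKn$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1. The code.} Let $t_k=k\delta$ and $I_k=(t_{k-1},t_k]$. Let $\tau_k$ be independent and uniform on $I_k$. We use a Borel map $\pi:U\to U$ with finite range and $|\pi(u)-u|\le C2^{-n}$, and write $v(t)=\pi(u(t))$. Under (H2), any such map will do, and $c(u)=(v(\tau_k))_{k\le K}$.

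Under (H3), let $\mathcal Q_j$, $0\le j\le n$, be the partition of $U$ induced by the $2^{jm}$ dyadic cubes of generation $j$. Cells of different generations are regarded as different. Choose $u_Q\in Q$ for each cell, and put $\pi=u_Q$ on $Q\in\mathcal Q_n$. If $Q^-$ is the parent of $Q$, set
\[
b^Q(t,x)=b_\g(t,x,u_Q)-b_\g(t,x,u_{Q^-}),
\]
omitting the second term for $j=0$. Then
\begin{equation}\label{tele}
b_\g(t,x,\pi(u))=\sum_{j=0}^n\sum_{Q\in\mathcal Q_j}\one_Q(u)b^Q(t,x),\qquad
|b^Q(t,x)|\le C2^{-j}(1+|x|)\quad(Q\in\mathcal Q_j).
\end{equation}
Take further independent variables $\chi_{k,Q}$, uniform on $[0,1]$. For $Q\in\mathcal Q_j$ put
\[
\xi_{k,Q}=\int_{I_k}\one_Q(u(s))\,dW(s),\qquad
\eta_j=\frac{4^{j-n}}{\sqrt{K2^{jm}}},\qquad
z_{k,Q}=\Big\lfloor\frac{\xi_{k,Q}}{\eta_j}+\chi_{k,Q}\Big\rfloor .
\]
The rounding error $\eta_jz_{k,Q}-\xi_{k,Q}$ is bounded by $\eta_j$. It has mean zero given $W$ and all auxiliary variables other than $\chi_{k,Q}$. The code $c(u)$ consists of all $v(\tau_k)$ and all $z_{k,Q}$.

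\emph{Step 2. Its size.} For each $j$,
\begin{equation}\label{energy}
\sum_k\sum_{Q\in\mathcal Q_j}\E\xi_{k,Q}^2=T .
\end{equation}
This proves (b), which is trivial under (H2). It remains true for the control $u^\vt$.

An integer-valued variable $z$ satisfies $\Ent(z)\le3+\log(1+\E|z|)$. This follows by comparing its law with the law proportional to $\exp(-|i|/(1+\E|z|))$, $i\in\mathbb Z$. Pad generation $j$ with zeros, so that it has exactly $K2^{jm}$ entries. By \eqref{energy}, the average of $\E|z_{k,Q}|$ over these entries is at most $1+\sqrt T4^{n-j}$. Subadditivity of entropy and concavity of the logarithm give
\[
\Ent(c(u^\vt))\le Knm\log2+C\sum_{j=0}^nK2^{jm}(1+n-j)\le CK2^{nm}.
\]

\emph{Step 3. The decoder.} We suppress $\g$. Put $\tilde x_0=x_0$ and $\tilde x(s)=S(s-t_{k-1})\tilde x_{k-1}$ for $s\in I_k$, and define
\begin{align*}
\tilde x_k&=S(\delta)\tilde x_{k-1}+\delta S(t_k-\tau_k)\,a(\tau_k,\tilde x(\tau_k),v(\tau_k))+\beta_k,\\
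F&=\delta\sum_{k=1}^Kg(\tau_k,\tilde x(\tau_k),v(\tau_k))+h(\tilde x_K),
\end{align*}
where
\[
\beta_k=\int_{I_k}S(t_k-s)b(s,\tilde x(s))\,dW(s)\ \text{ under (H2)},\qquad
\beta_k=\sum_{j}\sum_{Q\in\mathcal Q_j}\eta_jz_{k,Q}\,b^Q(t_{k-1},\tilde x_{k-1})\ \text{ under (H3)}.
\]
Stochastic integrals refer to the filtration enlarged at time zero by all auxiliary variables. In that filtration, $\tilde x_k$ is known at time $t_k$.

Running the recursion with a fixed value $c$ of the code defines $F_\g(c)$, which is measurable in $\g$ by construction. Since $\tilde x_k$ uses only the entries of the code with time index at most $k$, induction and the locality of the It\^o integral show that $F=F_\g(c(u))$ almost surely.

\emph{Step 4. The error.} Let $d_k=\E|x(t_k)-\tilde x_k|^2$ and $D_k=\epsilon^2+\delta\sum_{l<k}d_l$. These are finite, by induction. By \eqref{basic} and the mild formula,
\begin{equation}\label{local}
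\E|\tilde x_{l-1}|^2\le C(1+d_{l-1}),\qquad\E|x(s)-\tilde x(s)|^2\le C(\delta+d_{l-1})\quad(s\in I_l).
\end{equation}
We iterate the recursion, compare it with the mild formula, and show that $d_k\le CD_k$.

For $l\le k$, the variable
\[
\delta S(t_k-\tau_l)a(\tau_l,\tilde x(\tau_l),v(\tau_l))-\int_{I_l}S(t_k-s)a(s,\tilde x(s),v(s))\,ds
\]
has mean zero given $W$ and the auxiliary variables of time index less than $l$. These variables are therefore orthogonal, and their sum has second moment at most $C\delta^2\sum_{l\le k}(1+d_{l-1})\le CD_k$. By \eqref{local}, replacing $(\tilde x,v)$ by $(x,u)$ in the integrals costs at most $CD_k$ in mean square. Under (H2), the It\^o isometry and \eqref{local} give the same bound for the diffusion.

Under (H3), \eqref{tele} shows that $\sum_{l\le k}S(t_k-t_l)\beta_l$ equals
\begin{equation}\label{frozen}
\sum_{l\le k}\int_{I_l}S(t_k-t_l)\,b(t_{l-1},\tilde x_{l-1},v(s))\,dW(s)
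\end{equation}
plus the terms containing the rounding errors. The latter are mutually orthogonal, because $\tilde x_{l-1}$ does not involve $\chi_{l',Q}$ for $l'\ge l$. Their total second moment is at most
\[
C\sum_{l\le k}(1+d_{l-1})\sum_{j=0}^n2^{jm}\eta_j^24^{-j}\le\frac{C4^{-n}}K\sum_{l\le k}(1+d_{l-1})\le CD_k .
\]
It remains to compare \eqref{frozen} with $\int_0^{t_k}S(t_k-s)b(s,x(s),u(s))dW(s)$. For $s\in I_l$,
\[
\|S(t_k-s)-S(t_k-t_l)\|\le\psi_\delta(t_{k-l}),\qquad
\E|x(s)-x(t_{l-1})|^2\le C\big(\psi_\delta(t_{l-1})^2+\rho(\delta)^2\big),
\]
the second bound by the mild formula. The semigroup law gives $\psi_\delta(t_i)\le L\psi_\delta(t)$ for $t\le t_i$, so that $\delta\sum_{i<K}\psi_\delta(t_i)^2\le C\rho(\delta)^2$. By the It\^o isometry, (H1) and (H3), the difference has second moment at most $CD_k$.

The discrete Gronwall lemma now gives $d_k\le C\epsilon^2$. The running cost is treated exactly as the drift was, and (a) follows.

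\emph{Step 5. Affine diffusion.} Replace the $\xi_{k,Q}$ by $\xi_{k,q}=\int_{I_k}v_q\,dW$ for $0\le q\le m$, where $v_0=1$. Round them with the single step $\eta=2^{-n}K^{-1/2}$, and use $b^q$ in place of $b^Q$. The rounding terms again contribute at most $CD_k$, and the rest of Step 4 is unchanged. Each of the $K(m+1)$ integers has first absolute moment at most $1+\sqrt T2^n$. This gives (b), and entropy at most $CKn$.
\end{proof}

\section{Properties for semigroups}\label{s5}

The lower bounds need orthogonal directions in which the noise can be stored. Noncompactness supplies them.

\begin{lemma}\label{store}
Suppose that $S(t_0)$ is not compact, where $0<t_0\le T$. There is $\kappa_1>0$ with the following property. Given $K\ge1$, $\eta>0$ and a finite-dimensional subspace $E_0\subset H$, there are unit vectors $f_1,\dots,f_K$ and finite-dimensional subspaces $E_1,\dots,E_K$ such that $E_0,\dots,E_K$ are mutually orthogonal and
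\[
|S(t)f_l|\ge\kappa_1\quad(0\le t\le t_0),\qquad\dist(S(t)f_l,E_l)\le\eta\quad(0\le t\le T).
\]
\end{lemma}

\begin{proof}
There is an orthonormal sequence $(e_j)$ with $\inf_j|S(t_0)e_j|>0$. Since $|S(t_0)e_j|\le L|S(t)e_j|$ for $t\le t_0$, the first inequality holds for every $e_j$, with a common $\kappa_1$.

Suppose that $E_0,\dots,E_{l-1}$ are chosen, and let $\Pi$ be the orthogonal projection onto their sum. For each $y$, the set $\{S(t)^*y:t\le T\}$ is compact. Hence $\sup_{t\le T}|\Pi S(t)e_j|\to0$. Take for $f_l$ an $e_j$ for which this supremum is at most $\eta/2$. The compact set $\{(I-\Pi)S(t)f_l:t\le T\}$ lies within $\eta/2$ of a finite-dimensional subspace $E_l$ of $\ker\Pi$.
\end{proof}

Next we give a spectral criterion for (H5). Spectra are taken in the complexification of $H$. For $R>0$ put
\[
\Xi_R=\{\operatorname{Im}\zeta:\ \zeta\in\operatorname{spec}A,\ \operatorname{Re}\zeta\ge-R\}.
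\]
This set is symmetric, since $A$ is real.

\begin{lemma}\label{clock}
Let $A$ be normal. Suppose that for some $R>0$ and some integer $p\ge1$, each interval $[kR,(k+1)R]$, $k=1,2,\dots$, contains a sum of $p$ elements of $\Xi_R$. Then \textup{(H5)} holds.
\end{lemma}

\begin{proof}
Choose $s_k=\sum_{j\le p}y_{k,j}\in[kR,(k+1)R]$ with $y_{k,j}\in\Xi_R$. Put $t_0=\min\{T/2,1/(4R)\}$ and fix $\delta\in(0,t_0]$. For $M$ large and all $\tau\in[\delta,t_0]$,
\[
\frac1M\sum_{k\le M}\cos(s_k\tau)\le\frac1M\sum_{k\le M}\cos(kR\tau)+\frac14\le\frac12 .
\]
Since $|e^{is_k\tau}-1|^2\le p\sum_j|e^{iy_{k,j}\tau}-1|^2$, the average of $|e^{iy_{k,j}\tau}-1|^2$ over $(k,j)$ is at least $p^{-2}$. Take absolute values of the frequencies, discard zeros and merge repetitions. We obtain distinct positive $y_q\in\Xi_R$ and weights $\mu_q$ such that
\[
\sum_q\mu_q\le1,\qquad\sum_q\mu_q|e^{iy_q\tau}-1|^2\ge p^{-2}\quad(\delta\le\tau\le t_0).
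\]
Choose $\zeta_q\in\operatorname{spec}A$ with $\operatorname{Im}\zeta_q=y_q$ and $\operatorname{Re}\zeta_q\ge-R$. For $t,t'\in[0,T]$,
\[
|e^{\zeta_qt}-e^{\zeta_qt'}|\ge e^{-RT}|e^{iy_q(t-t')}-1| .
\]
Take unit vectors $e_q$ in the spectral subspaces of disjoint small discs about the $\zeta_q$, lying in the upper half-plane. If the discs are small enough, $z'=\sum_q\sqrt{\mu_q}\,e_q$ satisfies the inequality in (H5) with $\kappa=e^{-RT}/(2p)$.

The spectral subspace of the open upper half-plane is orthogonal to its conjugate. On it, $\sqrt2\operatorname{Re}$ is therefore an isometry into $H$, and it commutes with $S(t)$. Take $z=\sqrt2\operatorname{Re}z'$.
\end{proof}

\section{Main results}\label{s6}

The first theorem concerns sampled models. Its constants do not depend on $\Gamma$, on $\lambda$, or on the dimension of $H$.

\begin{theorem}\label{T1}
Assume \textup{(H1)}, and define $\e_N$ in the following four cases, with a sufficiently large constant $C$.
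\begin{enumerate}
\item[\textup{(i)}] Under \textup{(H2)}, $\e_N=C(1+w_U)N^{-1/2}$.
\item[\textup{(ii)}] Under \textup{(H3)} and \textup{(H4)},
\[
\e_N=C\inf_{K,n\ge1}\big\{\rho(T/K)+2^{-n}+(K2^{nm}/N)^{1/2}\big\},
\]
which tends to zero.
\item[\textup{(iii)}] Under \textup{(H3)} and $\rho(\delta)\le L\sqrt\delta$, in particular for analytic semigroups, $\e_N=CN^{-1/(m+2)}$.
\item[\textup{(iv)}] Under the conditions of \textup{(iii)} with $b$ affine, $\e_N=CN^{-1/2}\log^{3/2}(N+1)$.
\end{enumerate}
In each case, for every probability measure $\lambda$ on $\Gamma$, every $\alpha\in(0,1]$ and every $N\ge1$,
\begin{equation}\label{unif}
\E\sup_{u\in\cU}\big|J_\alpha(u;\lambda_N)-J_\alpha(u;\lambda)\big|\le\e_N/\alpha .
\end{equation}
\end{theorem}

In particular, a minimizer of the sampled cost is $2\e_N/\alpha$-optimal on average for the true cost. The second theorem treats an arbitrary convex set of priors.

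\begin{theorem}\label{T2}
In each case of Theorem \ref{T1}, let $\Lambda$ be any nonempty convex set of probability measures on $\Gamma$. Then
\begin{equation}\label{minimax}
V(\Lambda)=\sup_{\lambda\in\Lambda}\ \inf_{u\in\cU}J(u;\lambda).
\end{equation}
For each $N$ there are $\g_1,\dots,\g_N\in\Gamma$ such that $\nu=N^{-1}\sum_i\delta_{\g_i}$ satisfies
\begin{equation}\label{sparse}
V(\Lambda)-2\e_N\le J(u;\nu)\le\sup_{\lambda\in\Lambda}J(u;\lambda)+\e_N\qquad\text{for all }u\in\cU .
\end{equation}
Hence every optimal control of \eqref{robust} is $3\e_N$-optimal for $J(\cdot\,;\nu)$. Moreover, $\Delta_N\le\e_N$.
\end{theorem}

The measure $\nu$ need not belong to $\Lambda$. Minimizing $J(\cdot\,;\nu)$ is an ordinary control problem for one SEE in $H^N$. The third theorem gives lower bounds, which hold however the $N$ models are chosen or used.

\begin{theorem}\label{T3}
Let $U=[0,1]^m$, and consider either of the following cases.
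\begin{enumerate}
\item[\textup{(i)}] $S(t)$ is not compact for some $t>0$, and $r_N=N^{-1/(m+2)}$.
\item[\textup{(ii)}] \textup{(H5)} holds, and $r_N=1$.
\end{enumerate}
There are $L,c>0$, depending only on $A,T,m$, such that for every $N$ there is an initial state and a finite family of models satisfying \textup{(H1)} and \textup{(H3)} for which
\begin{enumerate}
\item[\textup{(a)}] $\Delta_N\ge cr_N$;
\item[\textup{(b)}] for every rule $\hat u:\Gamma^N\to\cU$ there is a probability measure $\lambda$ on $\Gamma$ such that, for independent samples $\g_i$ from $\lambda$,
\[
\E J\big(\hat u(\g_1,\dots,\g_N);\lambda\big)-\inf_{u\in\cU}J(u;\lambda)\ge cr_N .
\]
\end{enumerate}
In these families $a=g=0$ and only $h$ depends on $\g$. In case \textup{(ii)}, $b$ is independent of time and linear in $u$, and $b,h$ are smooth with first and second derivatives bounded by $L$.
\end{theorem}

Let $\Delta_N(A,L)$ be the supremum of $\Delta_N$ over all data satisfying (H1) and (H3) with $U=[0,1]^m$, for fixed $T$ and $m$.

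\begin{corollary}\label{iff}
\textup{(i)} If $S$ is analytic and $S(t)$ is not compact for some $t>0$, then $\Delta_N(A,L)\asymp N^{-1/(m+2)}$ for each sufficiently large $L$.

\textup{(ii)} Let $A$ be normal, with spectrum a semialgebraic subset of $\R^2$. Then $\Delta_N(A,L)\to0$ for all sufficiently large $L$ if and only if $S$ is norm continuous on $(0,\infty)$.
\end{corollary}

Theorems \ref{T1} and \ref{T2} are proved in Section \ref{s7}. Theorem \ref{T3} and Corollary \ref{iff} are proved in Section \ref{s8}. We do not determine the exact order for compact semigroups, or whether convergence holds for semigroups that satisfy neither (H4) nor (H5).

\begin{remark}
In \cite{Jing} the costs may grow quadratically, with Lipschitz constant $L(1+R)$ on $\{|x|\le R\}$. Compose such costs with the radial retraction onto that ball. By \eqref{basic}, this changes $J$ by at most $C_pR^{-p}$, uniformly and for every $p$. By homogeneity in the costs, the new problem has error $C(1+R)\e_N$. Theorems \ref{T1} and \ref{T2} therefore extend to these costs, with $C_\eta\e_N^{1-\eta}$ in place of $\e_N\le1$, for every $\eta\in(0,1)$.
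\end{remark}

\section{Upper bounds and the worst-case measure}\label{s7}

\begin{proof}[The proof of Theorem \ref{T1}]
Take $\Theta=\{-1,1\}^N$ and put
\[
R_N=\sup_{\g_1,\dots,\g_N}\E\sup_{u\in\cU}\frac1N\sum_{i=1}^N\vt_iJ(u;\g_i).
\]
Let $C_0$ bound $|J|$. The standard formula for the average value at risk \cite[Section 4.4]{FS} is
\[
J_\alpha(u;\lambda)=\min_{|s|\le C_0}\Big\{s+\frac1\alpha\int_\Gamma(J(u;\g)-s)_+\,\lambda(d\g)\Big\}.
\]
Apply Lemma \ref{sym} to the functions $(J(u;\cdot)-s)_+$. It bounds the left side of \eqref{unif} by $\alpha^{-1}(4R_N+CN^{-1/2})$.

To estimate $NR_N$, fix $\g_1,\dots,\g_N$ and arbitrary controls $u^\theta$, and put $\mathbf Z_\theta=(Z_{\g_i}(u^\theta))_{i\le N}$. It suffices to bound $\E\langle\vt,\mathbf Z_\vt\rangle$, with $\vt$ independent of $W$.

\emph{Case \textup{(i)}.} In \eqref{wdual} use the coupling $\xi_i=\vt_i|\xi_i'|$, where $\xi'$ is an independent standard Gaussian vector. By Lemma \ref{wstate},
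\[
\E\langle\vt,\mathbf Z_\vt\rangle\le\sqrt{\pi/2}\ \E w(\mathbf Z)\le C\sqrt N\,w_U .
\]

\emph{Case \textup{(iii)}.} For $1\le n\le n_*$, let $c_n$ and $F^n$ be given by Lemma \ref{code} with $K=4^n$. Freeze $W$ and all auxiliary variables. Apply Lemma \ref{chain} with $\xi=\vt$ and $Y_n=c_n(u^\vt)$. These are now functions of $\vt$, so conditional independence holds.

The vector $(F^n_{\g_i}(Y_n))_{i\le N}$ is an estimator of $\mathbf Z_\vt$ based on $Y_n$. Averaging over the frozen variables, Lemma \ref{code}(a) gives $\E e_n^2\le CN4^{-n}$. This also holds for $n=0$, by \eqref{basic}. The average of $I(\vt;Y_n)$ is a conditional entropy of $c_n(u^\vt)$, so it is at most $C2^{n(m+2)}$ by Lemma \ref{code}(c). The Cauchy--Schwarz inequality yields
\[
R_N\le\frac C{\sqrt N}\sum_{n=1}^{n_*}2^{-n}2^{n(m+2)/2}+C2^{-n_*}\le C\Big(\frac{2^{n_*m/2}}{\sqrt N}+2^{-n_*}\Big).
\]
Take the least $n_*\ge1$ with $2^{n_*(m+2)}\ge N$.

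\emph{Case \textup{(iv)}.} The entropy bound is now $Cn4^n$. The same argument gives $R_N\le C(N^{-1/2}n_*^{3/2}+2^{-n_*})$. Take the least $n_*\ge1$ with $4^{n_*}\ge N$.

\emph{Case \textup{(ii)}.} Use Lemma \ref{chain} with a single observation, the code with parameters $K$ and $n$. This gives
\[
R_N\le C\big\{(K2^{nm}/N)^{1/2}+2^{-n}+\rho(T/K)\big\}.\qedhere
\]
\end{proof}

For the minimax equality we need to realize mixtures of controls inside $\cU$. We use the familiar device of randomizing with an initial piece of the Brownian path.

\begin{lemma}\label{mix}
Assume \textup{(H1)}. Given $u_1,\dots,u_k\in\cU$, a probability vector $(p_i)$ and $\epsilon>0$, there is $u\in\cU$ such that
\[
\sup_\g\Big|J(u;\g)-\sum_ip_iJ(u_i;\g)\Big|\le\epsilon .
\]
\end{lemma}

\begin{proof}
Let $\mathcal G^\delta$ be generated by the increments of $W$ after time $\delta$. As $\delta\downarrow0$, $\E[u_i(\cdot)|\mathcal G^\delta]\to u_i$ in $L^2$. Composing with a Borel nearest-point map onto $U$ at most doubles the error. By \eqref{basic}, we may thus assume that all $u_i$ are $\mathcal G^\delta$-measurable, with $\delta$ as small as we like.

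Let $Z_\g^\delta(u)$ be the cost obtained when $a,b,g$ are replaced by zero on $[0,\delta]$. By Gronwall's lemma, $\E|Z_\g^\delta(u)-Z_\g(u)|\le C\sqrt\delta$ for all $u$ and $\g$. Moreover, $Z^\delta_\g(u_i)$ is independent of $\cF_\delta$.

Choose a partition $(\Omega_i)$ of $\Omega$ in $\cF_\delta$ with $\mathbb P(\Omega_i)=p_i$. Put $u=u_1$ on $[0,\delta]$ and $u=\sum_i\one_{\Omega_i}u_i$ afterwards. Then $Z^\delta_\g(u)=\sum_i\one_{\Omega_i}Z_\g^\delta(u_i)$, and so $\E Z^\delta_\g(u)=\sum_ip_i\E Z_\g^\delta(u_i)$. The lemma follows for small $\delta$.
\end{proof}

\begin{proof}[The proof of Theorem \ref{T2}]
Fix $\epsilon>0$. By Lemma \ref{code}(a), we can choose $K$ and $n$ such that, for all $u$ and $\g$,
\[
|J(u;\g)-\E F_\g(c(u))|\le\epsilon/2,\qquad\E|F_\g(c(u))|^2\le C .
\]
Let $F^M$ be the truncation of $F$ to $[-M,M]$. By Lemma \ref{code}(b), there are $M$ and a finite set $\cC_0\subset\cC$ such that, for all $u$ and $\g$,
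\[
\Big|J(u;\g)-\E\sum_{c\in\cC_0}\one_{\{c(u)=c\}}F_\g^M(c)\Big|\le\epsilon .
\]
The expectation is an inner product $\langle P_u,Q_\g\rangle$ in the Hilbert space of square integrable $\R^{\cC_0}$-valued variables, with $|P_u|\le1$ and $|Q_\g|\le M|\cC_0|^{1/2}$. Put $Q_\lambda=\int Q_\g\lambda(d\g)$.

The sets $\operatorname{conv}\{P_u:u\in\cU\}$ and $\{Q_\lambda:\lambda\in\Lambda\}$ are bounded and convex. By Lemma \ref{mm}, there is a finite mixture of controls with
\[
\sup_{\lambda\in\Lambda}\sum_ip_iJ(u_i;\lambda)\le\sup_{\lambda\in\Lambda}\inf_{u\in\cU}J(u;\lambda)+3\epsilon .
\]
Lemma \ref{mix} then gives $V(\Lambda)\le\sup_\lambda\inf_uJ(u;\lambda)+4\epsilon$. Since $\sup\inf\le\inf\sup$ always holds, \eqref{minimax} is proved.

Given $\epsilon'\in(0,\e_N]$, choose $\lambda\in\Lambda$ with $\inf_uJ(u;\lambda)\ge V(\Lambda)-\epsilon'$. By \eqref{unif} with $\alpha=1$, some realization $\nu$ of $\lambda_N$ satisfies $\sup_u|J(u;\nu)-J(u;\lambda)|\le\e_N$. This gives \eqref{sparse}, and with it the statement on optimal controls.

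If $\Lambda$ consists of all probability measures, then $V(\Lambda)=V(\Gamma)$, and
\[
V(\{\g_1,\dots,\g_N\})\ge\inf_uJ(u;\nu)\ge V(\Gamma)-\epsilon'-\e_N .
\]
Letting $\epsilon'\downarrow0$ gives $\Delta_N\le\e_N$.
\end{proof}

\section{Lower bounds for controlled diffusions}\label{s8}

We first construct terminal costs that can read a message stored in the noise.

\begin{lemma}\label{read}
Let $n\ge1$, $K\ge100n$ and $r>0$. Let $E_1,\dots,E_K$ be mutually orthogonal finite-dimensional subspaces of $H$. Let $Y_l\in E_l$ be independent centered Gaussian vectors with $\E|Y_l|^2\ge r^2/K$. Then there are smooth $1$-Lipschitz functions $\phi_1,\dots,\phi_{2n}$ on $H$ such that
\[
\sum_\g\phi_\g=0,\qquad|\phi_\g|\le r/10,\qquad\|\phi_\g''\|\le C/r
\]
with $C$ universal, and such that the following holds. For each $\Sigma\subset\{1,\dots,2n\}$ with $|\Sigma|=n$, there is $D_\Sigma\subset\{1,\dots,K\}$ with
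\[
\E\,\phi_\g\Big(\sum_{l\in D_\Sigma}Y_l\Big)\le-\frac r{100}\qquad\text{for all }\g\in\Sigma .
\]
\end{lemma}

\begin{proof}
Choose the sets $D_\Sigma$ independently and uniformly at random. By Hoeffding's inequality, for $\Sigma\ne\Sigma'$ the event $|D_\Sigma\setminus D_{\Sigma'}|<K/8$ has probability at most $e^{-K/32}$. Since $16^ne^{-K/32}<1$, we can fix the sets so that $|D_\Sigma\setminus D_{\Sigma'}|\ge K/8$ for all $\Sigma\ne\Sigma'$.

Put $E_\Sigma=\bigoplus_{l\in D_\Sigma}E_l$ and $Y_\Sigma=\sum_{l\in D_\Sigma}Y_l$. On $E=\bigoplus_{l\le K}E_l$ define
\[
d_\g(x)=\min\Big\{\frac r{10},\ \dist\Big(x,\bigcup_{\Sigma\ni\g}E_\Sigma\Big)\Big\}.
\]
Then $d_\g(Y_\Sigma)=0$ for $\g\in\Sigma$.

Diagonalizing the covariance gives $\E e^{-s|Y_l|^2}\le(1+2s\E|Y_l|^2)^{-1/2}$, which is at most $1/2$ for $s=3K/(2r^2)$. We also have $\dist(Y_\Sigma,E_{\Sigma'})^2=\sum_{l\in D_\Sigma\setminus D_{\Sigma'}}|Y_l|^2$. So, for $\Sigma'\ne\Sigma$,
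\[
\mathbb P\big(\dist(Y_\Sigma,E_{\Sigma'})<r/10\big)\le e^{3K/200}2^{-K/8}\le e^{-K/20}.
\]
Since $4^ne^{-K/20}\le1/2$, it follows that $\E d_\g(Y_\Sigma)\ge r/20$ for $\g\notin\Sigma$.

By Lemma \ref{LL}, take smooth $1$-Lipschitz functions $\tilde d_\g$ with $|\tilde d_\g-d_\g|\le r/400$ and $\|\tilde d_\g''\|\le C/r$. Let
\[
\phi_\g=\frac12\Big(\tilde d_\g-\frac1{2n}\sum_{\g'}\tilde d_{\g'}\Big),
\]
composed with the orthogonal projection onto $E$. For $\g\in\Sigma$,
\[
\E\phi_\g(Y_\Sigma)\le\frac12\Big(-\frac r{40}+\frac r{200}\Big)=-\frac r{100}.
\]
The other properties are immediate.
\end{proof}

\begin{proof}[The proof of Theorem \ref{T3}]
In this proof constants depend only on $A,T,m$. Put $n=40N$, $\Gamma=\{1,\dots,2n\}$ and $a=g=0$.

In both cases $S(t_0)$ is noncompact for some $t_0\in(0,T/2]$. In case (i), this is because noncompactness passes to smaller times. In case (ii), take $t_0$ from (H5): the image of a fixed ball under $S(t_0)$ then contains arbitrarily large $\kappa$-separated sets. We shall use Lemma \ref{store} with $\eta\le\kappa_1/2$, to be chosen last.

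\emph{Step 1. What is to be constructed.} We find an integer $K\ge100n$, an amplitude $\varrho\in(0,1]$, intervals $T_1,\dots,T_K\subset[T-t_0,T]$ of length $t_0/(2K)$ with disjoint interiors, an initial state and a coefficient $b$, with the following property. For every $D\subset\{1,\dots,K\}$ there is a control $u_D$ such that
\begin{equation}\label{write}
\E\Big|x(T;u_D)-S(T)x_0-\varrho\sum_{l\in D}\int_{T_l}S(T-t)f_l\,dW(t)\Big|\le C\eta .
\end{equation}
Neither $K$ nor $\varrho$ will depend on $\eta$.

\emph{Step 2. Case \textup{(i)}.} Let $q=\lceil(100n)^{1/(m+2)}\rceil$, $K=q^{m+2}$, $\varrho=1/(2q)$, $x_0=0$ and $E_0=\{0\}$. Divide $[T-t_0,T]$ into $q^2$ equal intervals $I_k$, and $U$ into $q^m$ equal cubes $Q_j$. Identify $l$ with the pair $(k,j)$, and put
\[
\chi_l(t,u)=\min\Big\{\big(\dist(t,\R\setminus I_k)/t_0\big)^{1/2},\ \dist(u,\R^m\setminus Q_j)\Big\},\qquad
b(t,u)=\sum_l\chi_l(t,u)f_l .
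\]
At most one $\chi_l$ is nonzero at any point. Hence $b$ satisfies (H1) and (H3) with a constant independent of $q$. Also $b(t,0)=0$.

Divide the middle half of $I_k$ into $q^m$ equal intervals $T_{(k,j)}$. Let $u_D(t)$ be the center of $Q_j$ if $t\in T_{(k,j)}$ and $(k,j)\in D$, and let $u_D(t)=0$ otherwise. Then $b(t,u_D(t))=\varrho\sum_{l\in D}\one_{T_l}(t)f_l$ almost everywhere. So the left side of \eqref{write} is zero.

\emph{Step 3. Case \textup{(ii)}.} Let $K=100n$ and $\varrho=1$. Divide $[T-t_0,T]$ into $2K$ equal intervals, and let $T_1,\dots,T_K$ be every second one. Let $x_0=z$ be given by (H5) for $\delta=t_0/(2K)$. Its orbit will serve as a clock.

Choose a finite-dimensional subspace $E_0$, with orthogonal projection $\Pi_0$, such that $|(I-\Pi_0)S(t)z|\le\kappa/8$ on $[0,T]$. The sets $O_l=\{\Pi_0S(t)z:t\in T_l\}$ are at mutual distance at least $3\kappa/4$.

By Lemma \ref{LL}, approximate $\min\{\dist(\cdot,O_l),\kappa\}$ on $E_0$ within $\kappa/16$. Compose the result with a smooth cutoff that equals $1$ on $(-\infty,\kappa/16]$ and $0$ on $[3\kappa/16,\infty)$. This produces smooth functions $\chi_l:E_0\to[0,1]$ that equal $1$ on $O_l$ and vanish outside its $\kappa/4$-neighbourhood. Their supports are disjoint, and their first two derivatives are bounded in terms of $\kappa$ only. Therefore
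\[
b(x,u)=u_1\sum_l\chi_l(\Pi_0x)f_l
\]
and its first two derivatives are bounded independently of $K$ and $\eta$.

Let $u_D=(1,0,\dots,0)$ on $\bigcup_{l\in D}T_l$ and $u_D=0$ elsewhere. Then $b(S(t)z,u_D(t))=\sum_{l\in D}\one_{T_l}(t)f_l$. Put
\[
y(t)=S(t)z+\int_0^tS(t-s)\,b(S(s)z,u_D(s))\,dW(s).
\]
Since $E_l\perp E_0$, we have $|\Pi_0S(t)f_l|\le\eta$, and so $\E|\Pi_0(y(t)-S(t)z)|^2\le T\eta^2$. The coefficient $b$ depends on $x$ only through $\Pi_0x$. Hence
\[
\E|x(t;u_D)-y(t)|^2\le C\int_0^t\big(\E|x(s;u_D)-y(s)|^2+\eta^2\big)ds ,
\]
and Gronwall's lemma gives \eqref{write}.

\emph{Step 4. The costs.} Let $\Pi_l$ be the orthogonal projection onto $E_l$, and put
\[
Y_l=\varrho\int_{T_l}\Pi_lS(T-t)f_l\,dW(t),\qquad r=\varrho\kappa_1\sqrt{t_0/8}.
\]
The $Y_l$ are independent centered Gaussian vectors. Since $|\Pi_lS(T-t)f_l|\ge\kappa_1/2$ on $T_l$, we have $\E|Y_l|^2\ge r^2/K$. By \eqref{write} and Lemma \ref{store}, we can choose $\eta$ so small that
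\[
\E\Big|x(T;u_D)-S(T)x_0-\sum_{l\in D}Y_l\Big|\le\frac r{200}\qquad\text{for all }D.
\]
Let $h_\g(x)=\phi_\g(x-S(T)x_0)$, with $\phi_\g$ from Lemma \ref{read}, and put $\epsilon=r/200$. Then $\epsilon\ge2cr_N$ for some $c>0$. In case (ii), $r$ does not depend on $N$, so the second derivatives of $h_\g$ are bounded independently of $N$. We have obtained
\begin{gather}
\sum_\g J(u;\g)=0,\qquad|J(u;\g)|\le20\epsilon\qquad\text{for all }u\in\cU,\label{zero}\\
J(u_{D_\Sigma};\g)\le-\epsilon\qquad\text{whenever }|\Sigma|=n\text{ and }\g\in\Sigma .\label{win}
\end{gather}

\emph{Step 5. Conclusion.} By \eqref{zero}, $V(\Gamma)\ge0$. By \eqref{win}, $V(\Gamma')\le-\epsilon$ whenever $|\Gamma'|\le n$. This proves (a).

For (b), choose $\Sigma$ uniformly among the sets of size $n$, and let $\lambda^\Sigma$ be uniform on $\Sigma$. Let $\Gamma'$ be the set of observed models. Given the sample, $\Sigma$ is uniform among the sets of size $n$ that contain $\Gamma'$. The conditional mean of $\lambda^\Sigma$ thus gives mass $1/n$ to each point of $\Gamma'$, and a common mass $p\in[0,1/n]$ to each other point. By \eqref{zero},
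\[
\E\big[J(\hat u;\lambda^\Sigma)\,\big|\,\g_1,\dots,\g_N\big]=\Big(\frac1n-p\Big)\sum_{\g\in\Gamma'}J(\hat u;\g)\ge-\frac{20N\epsilon}n=-\frac\epsilon2 .
\]
On the other hand, $\inf_uJ(u;\lambda^\Sigma)\le-\epsilon$ for every $\Sigma$, by \eqref{win}. Hence some $\Sigma$ has expected excess cost at least $\epsilon/2$.
\end{proof}

\begin{proof}[The proof of Corollary \ref{iff}]
Part (i) follows from Theorem \ref{T2} and Theorem \ref{T3}(i). In part (ii), sufficiency follows from Theorem \ref{T2}.

Suppose that (H4) fails. For normal $A$,
\[
\|S(t)-S(t')\|=\sup_{\zeta\in\operatorname{spec}A}|e^{\zeta t}-e^{\zeta t'}| .
\]
If $\operatorname{spec}A\cap\{\operatorname{Re}\zeta\ge-R\}$ were bounded for every $R$, this formula would imply (H4). The real part of the spectrum is bounded above, so $\Xi_R$ is unbounded for some $R$. By the Tarski--Seidenberg theorem, $\Xi_R$ is a finite union of points and intervals. Being symmetric, it contains a half-line $[s_0,\infty)$. After enlarging $R$ so that $R\ge s_0$, Lemma \ref{clock} applies with $p=1$. Theorem \ref{T3}(ii) then gives $\inf_N\Delta_N(A,L)>0$ for large $L$.
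\end{proof}

\section{Motivating examples}\label{s9}

\emph{Parabolic and dispersive equations.} A scalar differential operator with constant real coefficients on $L^2(\R^d)$ is normal. Its spectrum is the closure of a polynomial image of $\R^d$, and so is semialgebraic. Corollary \ref{iff}(ii) thus decides every such generator. For $A=\Delta$ and $A=-\Delta^2$ on $\R^d$, the exact order is $N^{-1/(m+2)}$.

The transport, Airy and free Schr\"odinger groups on the whole space satisfy Lemma \ref{clock} with $p=1$.

The same is true of the Dirichlet wave equation on any bounded domain. Indeed, take $f=e^{is\xi_1}\varphi(\xi)$, where $\varphi$ is a fixed test function with $|\varphi|_{L^2}=1$. Then $|(\Delta+s^2)f|_{L^2}\le C_\varphi(1+s)$. So every $s\ge1$ lies within a bounded distance of an eigenfrequency.

For the Schr\"odinger equation on a box and the Airy equation on a circle, the frequencies include $\pm P(k)$ for all positive integers $k$, where $P$ is a polynomial of degree $d=2$ or $3$. The $d$-fold difference of $P$ with steps $k,1,\dots,1$ is a fixed nonzero multiple of $k$. Hence Lemma \ref{clock} applies with $p=2^d$.

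\medskip
\emph{The order $N^{-1/2}$ is optimal.} Let $T=1$, $U=[0,1]$, $\Gamma=\mathbb N$ and $a=b=h=0$. Let $g_\g(t,u)=\mathsf r_\g(t)(2u-1)$, where the $\mathsf r_\g$ are the Rademacher functions. They tend weakly to zero, so $V(\Gamma)\ge0$.

If $|\Gamma'|=k\le N$, take $2u-1=-\operatorname{sgn}\sum_{\g\in\Gamma'}\mathsf r_\g$. By symmetry and Khintchine's inequality, for each $\g\in\Gamma'$,
\[
J(u;\g)=-\frac1k\int_0^1\Big|\sum_{\g'\in\Gamma'}\mathsf r_{\g'}\Big|\,dt\le-(3k)^{-1/2}.
\]
Thus $\Delta_N\ge(3N)^{-1/2}$. The order in case (i) of Theorems \ref{T1} and \ref{T2} is therefore optimal, and that in case (iv) is optimal up to the logarithm.

\medskip
\emph{A duality gap for a linear transport equation.} Let $T=1$, $H=L^2(\R)$, $(S(t)f)(\xi)=f(\xi+t)$, $U=[0,1]$ and $x_0=a=0$. For $\g\in\mathbb N$ and $x\in H$, let $\Phi_\g(x)\in L^2(0,1)$ equal $(|I|^{-1}\int_Ix^2)^{1/2}$ on each dyadic interval $I\subset[0,1]$ of length $2^{-\g}$. The map $\Phi_\g$ is $1$-Lipschitz. Put
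\[
b_\g(u)=u\,2^\g\one_{[1,1+4^{-\g}]},\qquad g(u)=u(1-u),\qquad h_\g(x)=\big|\Phi_\g(x)-2^{-1/2}\big|_{L^2(0,1)} .
\]
Conditions (H1) and (H3) hold, and
\[
x_\g(1;u)(\xi)=2^\g\int_{(\xi-4^{-\g})_+}^\xi u\,dW\qquad(0<\xi<1).
\]
We claim that for every $u\in\cU$,
\begin{equation}\label{resolve}
\Phi_\g(x_\g(1;u))\to u\quad\text{in }L^2(\Omega\times(0,1))\text{ as }\g\to\infty .
\end{equation}
Both sides are $1$-Lipschitz in $u$, so we may take $u$ to be an adapted dyadic step process. Put $\zeta_\g=x_\g(1;1)$. Then $x_\g(1;u)=u\zeta_\g$ outside a deterministic set of $\xi\in(0,1)$ of measure $O(4^{-\g})$. On that set both sides have second moment at most one. Also $\Phi_\g(u\zeta_\g)=u\Phi_\g(\zeta_\g)$ for large $\g$.

The Gaussian process $\zeta_\g$ has variance one on $[4^{-\g},1]$, and its values at points more than $4^{-\g}$ apart are independent. Hence $\E(|I|^{-1}\int_I\zeta_\g^2-1)^2\le C2^{-\g}$ for each $I$. This proves \eqref{resolve}.

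By \eqref{resolve}, for every $u\in\cU$,
\[
\lim_{\g\to\infty}J(u;\g)\ge\min_{0\le s\le1}\big\{|s-2^{-1/2}|+s(1-s)\big\}=\frac{\sqrt2-1}2>\frac15 .
\]
Again by \eqref{resolve}, there is $\g_0$ such that $\E h_\g(x_\g(1;2^{-1/2}))\le1/10$ for $\g\ge\g_0$. Take $\Gamma=\{\g\in\mathbb N:\g\ge\g_0\}$.

The controls $u_j=(1+\mathsf r_j)/2$ have zero running cost, and $u_j^2\to1/2$ weakly. Fix $\g$ and put $e(t)=S(1-t)b_\g(1)$, a continuous function of $t$. The Gaussian vector $x_\g(1;u_j)$ has covariance $\int_0^1u_j^2\,e\otimes e\,dt$, which converges in trace norm to the covariance of $x_\g(1;2^{-1/2})$. Thus $\lim_jJ(u_j;\g)\le1/10$ for each $\g\in\Gamma$. By bounded convergence,
\[
\sup_\lambda\inf_uJ(u;\lambda)\le\frac1{10},\qquad
\sup_{\Gamma'\text{ finite}}V(\Gamma')\le\frac1{10},\qquad
V(\Gamma)\ge\frac15 ,
\]
where $\lambda$ ranges over all probability measures on $\Gamma$. So \eqref{minimax} can fail without (H4), and no finite set of models approximates this robust problem.

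\section{Appendix}\label{s10}

\subsection{Elementary lemmas}

\begin{lemma}[Sudakov--Fernique inequality with shifts \cite{Vitale}]\label{SF}
Let $(G_\theta)$ and $(G'_\theta)$ be centered Gaussian families on a finite set, with $\E(G_\theta-G_{\theta'})^2\le\E(G'_\theta-G'_{\theta'})^2$ for all $\theta,\theta'$. Then $\E\max_\theta(G_\theta-\phi_\theta)\le\E\max_\theta(G'_\theta-\phi_\theta)$ for all real numbers $\phi_\theta$.
\end{lemma}

\begin{lemma}[Symmetrization and contraction \cite{LT}]\label{sym}
Let $\mathcal A$ be a countable class of measurable functions on $\Gamma$, bounded by $M$. Put $R(\mathcal A)=\sup_{\g_1,\dots,\g_N}\E\sup_{f\in\mathcal A}N^{-1}\sum_i\vt_if(\g_i)$, with independent uniform signs $\vt_i$. Then
\[
\E\sup_{f\in\mathcal A}\Big|\int f\,d(\lambda_N-\lambda)\Big|\le4R(\mathcal A)+MN^{-1/2}.
\]
Moreover, $R(\varphi\circ\mathcal A)\le R(\mathcal A)$ for every $1$-Lipschitz $\varphi:\R\to\R$.
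\end{lemma}

To obtain this form, note that each of the two one-sided suprema has mean at most $2R(\mathcal A)$. Their maximum is at most their sum plus the absolute deviation of one fixed function.

\begin{lemma}[Lasry--Lions regularization \cite{LL}, followed by mollification]\label{LL}
Let $f$ be bounded and $1$-Lipschitz on $\R^d$, and let $\epsilon>0$. There is a smooth $1$-Lipschitz function $\tilde f$ with $|\tilde f-f|\le\epsilon$ and $\|\tilde f''\|\le C/\epsilon$ in operator norm, where $C$ does not depend on $d$.
\end{lemma}

\begin{lemma}[Minimax theorem \cite{Sion}]\label{mm}
If $\mathcal P$ and $\mathcal Q$ are nonempty bounded convex subsets of a Hilbert space, then
\[
\inf_{P\in\mathcal P}\sup_{Q\in\mathcal Q}\langle P,Q\rangle=\sup_{Q\in\mathcal Q}\inf_{P\in\mathcal P}\langle P,Q\rangle .
\]
\end{lemma}

Indeed, passing to norm closures changes neither side, and the closures are weakly compact.

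\subsection{Preliminaries in information theory}

\begin{lemma}[Duncan \cite{Duncan}; Guo, Shamai and Verd\'u \cite{GSV}]\label{info}
For the channel \eqref{channel} with deterministic $\sigma:\Theta\to L^2(0,T;\R^d)$,
\[
I(s)=\frac{s^2}2\,\E\int_0^T\big|\sigma_\vt(t)-\E\big[\sigma_\vt(t)\,\big|\,Y^s|_{[0,t]}\big]\big|^2dt
=\int_0^sr\,\E\big\|\sigma_\vt-\E[\sigma_\vt|Y^r]\big\|^2dr .
\]
\end{lemma}

\end{document}
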